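# Strong Duality for Control-Approximation Problems with Gauges by a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka and Krallert stated a strong duality theorem for minimizing a sum of powers of gauges and linear terms under cone constraints in locally convex spaces, assuming a finite infimum and the Slater condition. We give a short proof that uses one explicit identity and one separation of two convex sets. For arbitrary gauges it yields a dual solution whose gauge multipliers lie in the algebraic dual spaces. For continuous gauges, and thus for all closed gauges on barrelled spaces, it yields the published assertion with continuous multipliers. Some continuity assumption is needed, since the theorem as printed fails even in normed spaces. We determine exactly for which gauges it holds regardless of the remaining data.

**Keywords:** Control-approximation problems, gauges, strong duality, separation of convex sets

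**AMS subject classification:** Primary 49 N 15, secondary 41 A 65, 90 B 85, 90 C 25

## 1. Introduction

This paper deals with the control-approximation problem of Wanka and Krallert [12]. One minimizes weighted powers of distances between $m$ states and the images of $n$ controls, and between pairs of controls. The distances are gauges, so they need not be symmetric. Multifacility location problems are included.

The main result of [12], Theorem 2 there, says that a finite infimum and the Slater condition imply solvability of an explicit dual problem and equality of the two optimal values. Its proof perturbs the problem and identifies the dual through the conjugate of the perturbation function, a calculation which is omitted for its length. The infimum function is then asserted to be convex and continuous at the origin. It is therefore subdifferentiable there, and the stability theory of [4] applies. Weak duality is also verified by a separate chain of estimates.

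Later work treats related problems by conjugate duality (cf. [11, 13]) or by subdifferential calculus (cf. [3]). General results from which assertions of this kind can be deduced include the Fenchel-Rockafellar theorem [4, 7], Fenchel-Lagrange duality [1] and the Hahn-Banach-Lagrange theorem [10]. Versions of Fenchel and Lagrange duality with algebraic dual spaces are given in [2]. On each of these routes a general duality theorem is first derived from the Hahn-Banach theorem, and the abstract dual must then be evaluated.

Our purpose is to remove the intermediate theory. The only result cited in the proof is the following form of the Hahn-Banach theorem [9: Theorem 3.4(a)].

**Separation theorem.** *Let $\Omega$ and $\Delta$ be disjoint non-empty convex subsets of a real topological vector space, with $\Omega$ open. Then there is a continuous linear functional $H$ such that $H(\omega)<H(\delta)$ for all $\omega\in\Omega$ and $\delta\in\Delta$.*

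We choose the two sets so that the coefficients of $H$ are the dual solution. One identity (Lemma 2) then supplies all dual constraints, the dual value, weak duality and the optimality conditions. No infimum function, subdifferential or rule of conjugate calculus is needed.

The ingredients are classical. The closest models are the separation proofs of the Lagrange multiplier rule [5: Section 8.3] and of Fenchel's theorem [7]. Treating the arguments of convex functions as independent variables is the usual link between these two theorems (cf. [6]). Lemma 1 is a known formula (cf. [8: Section 15]), which we reprove. What is added here is their arrangement into a short complete proof, together with the exact condition on the gauges.

One correction to [12] has to be made. That paper admits the gauge of any closed, convex and absorbent set, but requires continuous multipliers. In this generality its Theorem 2 is false (Example 1). We prove it under the printed assumptions with algebraic gauge multipliers. We prove it with the printed conclusion when every linear functional dominated by one of the gauges is continuous, and no weaker condition on the individual gauges suffices (Proposition 1). The printed conclusion is also obtained in every case in which the continuity assertion of the original proof is true (Remark 2).

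Sections 2–4 introduce the problem, the gauges and the dual problem. Section 5 contains the duality assertions, and Section 6 a summary.

All spaces are real. The algebraic and topological duals of a space $E$ are written $E'$ and $E^*$. For a linear operator $T$ and a linear functional $p$ we put $T^*p=p\circ T$. Cones contain the origin.

## 2. The control-approximation problem

Let $X_j,Y_i,V_j,Z_{ij}$ $(1\le i\le m,\ 1\le j\le n)$ be Hausdorff locally convex spaces. The following data are given, where $1\le l<j\le n$ in the quantities indexed by $lj$:

- continuous linear operators $S_{ji}:X_j\to Y_i$, $T_{lj}:X_l\to X_j$, $A_{ij}:Y_i\to Z_{ij}$, $B_{ij}:X_j\to Z_{ij}$ and $C_{ij}:V_j\to Z_{ij}$;
- elements $f_{ij}\in Z_{ij}$ and $l_{ij}^*\in X_j^*$;
- non-empty closed convex sets $W_i\subseteq Y_i$ and closed convex cones $K_{X_j},K_{V_j},K_{Z_{ij}}$ in the indicated spaces;
- gauges $\gamma_{ij}$ on $Y_i$ and $\tilde\gamma_{lj}$ on $X_j$ (see Section 3), weights $\lambda_{ij},\tilde\lambda_{lj}\ge0$ and exponents $\alpha_{ij},\tilde\alpha_{lj}\ge1$.

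Write $u=(x,a,v)$ with $x_j\in X_j$, $a_i\in Y_i$, $v_j\in V_j$. We number both families of gauges by a single index $k$, as follows.

| $k$ | $E_k$ | $\gamma_k,\ \alpha_k,\ \lambda_k$ | $L_ku\in E_k$ | multiplier $p_k$ |
|---|---|---|---|---|
| state-control pair $(i,j)$ | $Y_i$ | $\gamma_{ij},\ \alpha_{ij},\ \lambda_{ij}$ | $\lambda_{ij}(S_{ji}x_j-a_i)$ | $p_{ij}$ |
| control-control pair $(l,j)$ | $X_j$ | $\tilde\gamma_{lj},\ \tilde\alpha_{lj},\ \tilde\lambda_{lj}$ | $\tilde\lambda_{lj}(T_{lj}x_l-x_j)$ | $\tilde p_{lj}$ |

Put
$$E=\prod_kE_k,\quad Z=\prod_{i,j}Z_{ij},\quad K=\prod_{i,j}K_{Z_{ij}},\quad U=\prod_jK_{X_j}\times\prod_iW_i\times\prod_jK_{V_j},$$
and define $Lu=(L_ku)_k$ and
$$F(y)=\sum_k\gamma_k(y_k)^{\alpha_k},\qquad \ell(u)=\sum_{i,j}\langle l_{ij}^*,x_j\rangle,\qquad g(u)=\big(A_{ij}a_i+B_{ij}x_j+C_{ij}v_j+f_{ij}\big)_{i,j}.$$
Since gauges are positively homogeneous, the primal problem of [12] is
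$$\inf_{u\in M}S(u),\qquad S(u)=F(Lu)+\ell(u),\qquad M=\{u\in U\mid g(u)\in-K\}.\tag{P}$$

## 3. Gauges

Let $G$ be a closed, convex and absorbent subset of a Hausdorff locally convex space $Y$. Its *gauge* and the *dual gauge* are
$$\gamma(y)=\inf\{r>0\mid y\in rG\}\quad(y\in Y),\qquad \gamma^*(p)=\sup_{h\in G}\langle p,h\rangle\in[0,\infty]\quad(p\in Y').$$
The function $\gamma$ is finite, non-negative and sublinear. Hence $\gamma^\alpha$ is convex for $\alpha\ge1$, and
$$|\gamma(y)-\gamma(y')|\le\rho(y-y')\quad\text{for the seminorm }\rho(y)=\gamma(y)+\gamma(-y).\tag{3.1}$$
If $y\in rG$ with $r>0$, then $\langle p,y\rangle\le r\gamma^*(p)$. Therefore
$$\langle p,y\rangle\le\gamma^*(p)\gamma(y)\qquad\text{whenever }\gamma^*(p)<\infty.\tag{3.2}$$

**Lemma 1.** *For $\alpha\ge1$ and $p\in Y'$,*
$$\sup_{y\in Y}\big\{\alpha\langle p,y\rangle-\gamma(y)^\alpha\big\}=
\begin{cases}(\alpha-1)\,\gamma^*(p)^{\alpha/(\alpha-1)}&\text{if }\alpha>1,\\
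0&\text{if }\alpha=1,\ \gamma^*(p)\le1,\\
\infty&\text{if }\alpha=1,\ \gamma^*(p)>1.\end{cases}$$

**Proof.** By definition, $-\gamma(y)^\alpha$ is the supremum of $-r^\alpha$ over all representations $y=rh$ with $r>0$ and $h\in G$. So the left-hand side equals
$$\sup_{r>0}\,\sup_{h\in G}\big\{\alpha r\langle p,h\rangle-r^\alpha\big\}=\sup_{r>0}\big\{\alpha r\gamma^*(p)-r^\alpha\big\}.$$
Maximizing over the real variable $r$ gives the stated values. ∎

The continuity of the multipliers will depend on the following property of $\gamma$:
$$\text{every }p\in Y'\text{ with }p\le\gamma\text{ is continuous.}\tag{D}$$
A continuous gauge has property (D), because $p\le\gamma$ implies $-\gamma(-y)\le\langle p,y\rangle\le\gamma(y)$. If $Y$ is barrelled, for instance a Banach or Fréchet space, then every gauge as above is continuous. Indeed, the barrel $G\cap(-G)$ is then a neighbourhood of $0$ on which $\rho\le2$, and (3.1) applies.

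## 4. The dual problem

For $p=(p_k)\in E'$ and $q=(q_{ij})\in Z^*$ define linear functionals on $X_j$, $Y_i$ and $V_j$, respectively, by
$$\xi_j=\sum_{i=1}^m\big(B_{ij}^*q_{ij}-\alpha_{ij}\lambda_{ij}S_{ji}^*p_{ij}-l_{ij}^*\big)+\sum_{l<j}\tilde\alpha_{lj}\tilde\lambda_{lj}\tilde p_{lj}-\sum_{l>j}\tilde\alpha_{jl}\tilde\lambda_{jl}T_{jl}^*\tilde p_{jl},$$
$$\eta_i=\sum_{j=1}^n\big(\alpha_{ij}\lambda_{ij}p_{ij}+A_{ij}^*q_{ij}\big),\qquad \zeta_j=\sum_{i=1}^mC_{ij}^*q_{ij}.$$
Let $M'$ be the set of all $(p,q)\in E'\times Z^*$ which satisfy, for all indices,
$$\gamma_k^*(p_k)\le1\ \text{ if }\alpha_k=1,\qquad \xi_j\le0\text{ on }K_{X_j},\qquad \zeta_j\le0\text{ on }K_{V_j},\qquad q_{ij}\le0\text{ on }K_{Z_{ij}}.\tag{4.1}$$
Put $M^*=M'\cap(E^*\times Z^*)$ and
$$R(p,q)=\sum_{k:\,\alpha_k>1}(1-\alpha_k)\,\gamma_k^*(p_k)^{\alpha_k/(\alpha_k-1)}-\sum_i\sup_{a_i\in W_i}\langle\eta_i,a_i\rangle-\sum_{i,j}\langle q_{ij},f_{ij}\rangle\ \in[-\infty,\infty).$$
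The dual problem of [12] is
$$\sup_{(p,q)\in M^*}R(p,q).\tag{P*}$$

The two problems are connected by the function
$$\Lambda_{p,q}(u,y,z)=F(y)+\ell(u)+\sum_k\alpha_k\langle p_k,L_ku-y_k\rangle+\langle q,z-g(u)\rangle.$$

**Lemma 2.** *For all $(p,q)\in E'\times Z^*$,*
$$\inf_{u\in U,\ y\in E,\ z\in-K}\Lambda_{p,q}(u,y,z)=\begin{cases}R(p,q)&\text{if }(p,q)\in M',\\-\infty&\text{otherwise.}\end{cases}$$

**Proof.** Collecting the terms that contain each variable gives
$$\begin{aligned}\Lambda_{p,q}(u,y,z)={}&-\sum_k\big\{\alpha_k\langle p_k,y_k\rangle-\gamma_k(y_k)^{\alpha_k}\big\}-\sum_i\langle\eta_i,a_i\rangle-\sum_{i,j}\langle q_{ij},f_{ij}\rangle\\
&-\sum_j\langle\xi_j,x_j\rangle-\sum_j\langle\zeta_j,v_j\rangle-\sum_{i,j}\langle q_{ij},-z_{ij}\rangle.\end{aligned}\tag{4.2}$$
The variables range independently, so the infimum is taken term by term. By Lemma 1, the first line has infimum $R(p,q)$ if the first condition in (4.1) holds, and $-\infty$ otherwise. The supremum of a linear functional over a cone is $0$ if the functional is non-positive there, and $\infty$ otherwise. So the second line has infimum $0$ if the other three conditions in (4.1) hold, and $-\infty$ otherwise. ∎

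## 5. Duality assertions

We begin with weak duality, which holds on all of $M'\supseteq M^*$.

**Theorem 1.** *$S(u)\ge R(p,q)$ for all $u\in M$ and $(p,q)\in M'$.*

**Proof.** We have $S(u)=\Lambda_{p,q}(u,Lu,g(u))$, and Lemma 2 applies. ∎

The main result is the following strong duality assertion.

**Theorem 2.** *Let $\mu=\inf_{u\in M}S(u)$ be finite, and let some $\bar u=(\bar x,\bar a,\bar v)\in M$ satisfy the Slater condition*
$$A_{ij}\bar a_i+B_{ij}\bar x_j+C_{ij}\bar v_j+f_{ij}\in\operatorname{int}(-K_{Z_{ij}})\qquad\text{for all }i,j.\tag{5.1}$$

**(a)** *There is a pair $(p,q)\in M'$ with $R(p,q)=\mu$.*

**(b)** *If all gauges have property* (D), *then every such pair belongs to $M^*$, and hence*
$$\inf_{u\in M}S(u)=\max_{(p,q)\in M^*}R(p,q).\tag{5.2}$$

**Remark 1.** Equality (5.2) is the conclusion of [12: Theorem 2]. By Section 3, part (b) covers all continuous gauges, and it imposes no additional assumption if the spaces $X_j$ and $Y_i$ are barrelled.

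**Proof of Theorem 2.** (a) For this part of the proof, add $\gamma_k(y_k)+\gamma_k(-y_k)$ to the seminorms defining the topology of the factor $E_k$ of $E$. Then $F$ is continuous by (3.1). The topology of $Z$ is unchanged. In $E\times Z\times\mathbb R$ consider
$$\Omega=\{(y,z,t)\mid z\in\operatorname{int}(-K),\ F(y)+t<\mu\},\qquad \Delta=\{(Lu,g(u),\ell(u))\mid u\in U\}.$$
The set $\Omega$ is open and convex. The set $\Delta$ is convex, being an affine image of $U$. They are disjoint, since a common point would give $u\in M$ with $S(u)<\mu$. By (5.1), for large $s>0$,
$$(L\bar u,\,g(\bar u),\,\ell(\bar u)-s)\in\Omega,\qquad (L\bar u,\,g(\bar u),\,\ell(\bar u))\in\Delta.\tag{5.3}$$

Let $H$ be the functional given by the separation theorem. Comparing its values at the two points (5.3) shows that $H(0,0,1)>0$. After dividing by this number we can write
$$H(y,z,t)=\sum_k\alpha_k\langle p_k,y_k\rangle-\langle q,z\rangle+t\qquad\text{with }p\in E',\ q\in Z^*.$$
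The inequality $H(y,z,t)<H(Lu,g(u),\ell(u))$ now reads
$$F(y)+t<\Lambda_{p,q}(u,y,z)\qquad\text{for all }u\in U,\ (y,z,t)\in\Omega.$$
Letting $t$ increase to $\mu-F(y)$, we obtain
$$\mu\le\Lambda_{p,q}(u,y,z)\tag{5.4}$$
for all $u\in U$, $y\in E$ and $z\in\operatorname{int}(-K)$. This extends to every $z\in-K$: apply it to $z+\varepsilon g(\bar u)\in\operatorname{int}(-K)$ and let $\varepsilon\downarrow0$. Since $\mu>-\infty$, Lemma 2 gives $(p,q)\in M'$ and $R(p,q)\ge\mu$. Equality follows from Theorem 1.

(b) If $(p,q)\in M'$ and $R(p,q)$ is finite, then every $\gamma_k^*(p_k)$ is finite. By (3.2), $p_k/(1+\gamma_k^*(p_k))\le\gamma_k$. By (D), $p_k$ is continuous for the original topology of $E_k$. Thus $(p,q)\in M^*$, and (5.2) follows from (a) and Theorem 1. ∎

The proof is now complete. The rest of this section compares the result with [12].

**Remark 2.** The proof in [12] rests on the assertion that the infimum function $N$ of the perturbed problem is continuous at the origin. With the constraints unperturbed, this function is
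$$N(w,0)=\inf_{u\in M}\big\{F\big((L_ku+\lambda_kw_k)_k\big)+\ell(u)\big\}\qquad(w\in E).$$
Whenever that assertion is true, part (a) gives (5.2) even without (D). Indeed, (5.4) with $u\in M$, $y_k=L_ku+\lambda_kw_k$ and $z=g(u)$ yields
$$\sum_k\alpha_k\lambda_k\langle p_k,w_k\rangle\le N(w,0)-\mu .$$
If $N(\cdot,0)$ is bounded above near $0$, then each $p_k$ with $\lambda_k>0$ is bounded above near $0$ and hence continuous. Each $p_k$ with $\lambda_k=0$ can be replaced by $0$, which preserves (4.1) and does not decrease $R$.

**Remark 3.** The optimality conditions can be read off from (4.2). Let $u$ solve (P), and let $(p,q)$ be as in Theorem 2(a). Then $(u,Lu,g(u))$ attains the infimum in Lemma 2, so it minimizes each term of (4.2). For the linear terms this means
$$\langle\xi_j,x_j\rangle=\langle\zeta_j,v_j\rangle=\langle q_{ij},g(u)_{ij}\rangle=0,\qquad \langle\eta_i,a_i\rangle=\sup_{b\in W_i}\langle\eta_i,b\rangle.$$
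Put $r_k=\gamma_k(L_ku)$. By (3.2) and the proof of Lemma 1, $\langle p_k,L_ku\rangle=r_k\gamma_k^*(p_k)$, and $r_k$ maximizes $\alpha_kr\gamma_k^*(p_k)-r^{\alpha_k}$ over $r\ge0$. Hence
$$\langle p_k,L_ku\rangle=r_k^{\alpha_k}\ \text{ for all }k,\qquad \gamma_k^*(p_k)=r_k^{\alpha_k-1}\ \text{ if }\alpha_k>1\text{ or }r_k>0.$$
These are conditions (i)–(viii) of [12: Remark 2], except when $\alpha_k=1$ and $r_k=0$. In that case we assert only $\langle p_k,L_ku\rangle=0$ and $\gamma_k^*(p_k)\le1$.

Finally we show that (D) cannot be omitted from part (b). Take $m=n=1$, drop the indices, and choose
$$\alpha=\lambda=1,\quad K_X=X,\quad V=\{0\},\quad Z=\mathbb R,\quad K_Z=[0,\infty),\quad A=B=C=0,\quad f=-1.\tag{5.5}$$
Then (5.1) holds at every feasible point. The constraints (4.1) become $\gamma^*(p)\le1$, $S_{11}^*p=-l^*$ and $q\le0$, and the dual objective is $R(p,q)=q-\sup_{a\in W}\langle p,a\rangle$.

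**Example 1.** Let $Y$ be $C[0,1]$ with the $L^1$-norm. The set $G=\{y\mid\max|y|\le1\}$ is convex and absorbent. It is closed, because an $L^1$-convergent sequence has an almost everywhere convergent subsequence. Its gauge is the maximum norm.

Complete (5.5) by the dense subspace $X=\{x\in Y\mid x(0)=0\}$, the inclusion $S_{11}:X\to Y$, $l^*=0$ and $W=\{\mathbf 1\}$, where $\mathbf 1$ is the constant function. Then
$$\inf(P)=\inf_{x\in X}\max|x-\mathbf 1|=1.$$
A continuous functional $p$ with $S_{11}^*p=0$ is zero by density, so $\sup(P^*)=0$. Thus all printed assumptions of [12: Theorem 2] hold, and there is a duality gap. A pair as in Theorem 2(a) is given by $q=0$ and the discontinuous functional $\langle p,y\rangle=-y(0)$.

**Proposition 1.** *Let a gauge $\gamma$ on a Hausdorff locally convex space $Y$ fail to have property* (D). *Then there is a problem* (P) *with $\gamma$ as its only gauge which has a finite infimum and satisfies* (5.1), *but for which $M^*=\emptyset$.*

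**Proof.** Choose a discontinuous linear functional $p_0\le\gamma$. Let $X$ be the vector space $Y$ with its finest locally convex topology. Then the identity $S_{11}:X\to Y$ and the functional $l^*=-p_0$ on $X$ are continuous. With $W=\{0\}$ and (5.5) we get $\inf(P)=\inf_x\{\gamma(x)-\langle p_0,x\rangle\}=0$. The dual constraint $S_{11}^*p=-l^*$ forces $p=p_0\notin Y^*$. ∎

## 6. Conclusions and summary

The duality theory of problem (P) has been reduced to identity (4.2) and one separation. The results are as follows.

1. Weak duality is obtained by evaluating $\Lambda_{p,q}$ at one point.
2. If the infimum is finite and the Slater condition holds, then the separating functional is a dual solution without gap, with gauge multipliers in the algebraic duals.
3. If in addition the gauges have property (D), in particular if they are continuous, then this solution solves the dual problem $(P^*)$ of [12]. For every gauge without property (D), that conclusion fails for suitable data.

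## References

[1] Boţ, R. I., Grad, S.-M. and G. Wanka: *New regularity conditions for strong and total Fenchel-Lagrange duality in infinite dimensional spaces.* Nonlinear Anal. 69 (2008), 323–336.

[2] Cuong, D. V. and T. Tran: *Duality theory on vector spaces.* Preprint arXiv:2311.13241 (2023).

[3] Cuong, N. D.: *Dual characterizations of norm minimization problems.* Preprint arXiv:2601.08153 (2026).

[4] Ekeland, I. and R. Temam: *Convex Analysis and Variational Problems.* Amsterdam: North-Holland 1976.

[5] Luenberger, D. G.: *Optimization by Vector Space Methods.* New York: Wiley 1969.

[6] Magnanti, T. L.: *Fenchel and Lagrange duality are equivalent.* Math. Programming 7 (1974), 253–258.

[7] Rockafellar, R. T.: *Extension of Fenchel's duality theorem for convex functions.* Duke Math. J. 33 (1966), 81–89.

[8] Rockafellar, R. T.: *Convex Analysis.* Princeton: Princeton Univ. Press 1970.

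[9] Rudin, W.: *Functional Analysis.* 2nd ed. New York: McGraw-Hill 1991.

[10] Simons, S.: *The Hahn-Banach-Lagrange theorem.* Optimization 56 (2007), 149–169.

[11] Wanka, G., Boţ, R. I. and E. Vargyas: *Duality for location problems with unbounded unit balls.* European J. Oper. Res. 179 (2007), 1252–1265.

[12] Wanka, G. and U. Krallert: *Duality for optimal control-approximation problems with gauges.* Z. Anal. Anw. 18 (1999), 491–504.

[13] Wanka, G. and O. Wilfer: *Multifacility minimax location problems via multi-composed optimization.* Minimax Theory Appl. 4 (2019), 355–386.
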